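# The square-root law is the sharp ceiling on entropy production in contractive nonlinear networks without negative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many large linear networks with interaction strength $g$ share the entropy production rate (EPR) per node $\phi_*(g)=1-\sqrt{1-g^2}$. We show that this curve solves an extremal problem for nonlinear dynamics. Consider a smooth overdamped Langevin system with isotropic noise, a potential at least as stiff as the unit harmonic trap, and an interaction with Lipschitz constant $g<1$ and no self-loops. If the interaction has no negative feedback loop, the EPR per node is below $\phi_*(g)$ at every size and noise level, and this constant is optimal. If no negative loop is shorter than $k$, we find the exact maximum, which the linear negative-feedback ring of $k$ nodes attains. The proofs rest on an exact formula for the EPR of confined, area-contracting dynamics as a sum over pairs of non-colliding directed walks. On oriented trees with decaying nodes, this formula also shows that a nonlinear network, at any gain, dissipates no more than the linear network built from its largest gains and smallest decay rates.

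---

***Introduction.***—The entropy production rate (EPR) measures the cost of keeping a system in a nonequilibrium steady state [1]. For linear networks it can be computed from a Lyapunov equation or from eigenvector overlaps [2,3]. Chotibut, Gudowska-Nowak and Nowak [4] recently expressed it through directed walks. They found that random ensembles obeying a *matched-walk moment condition* share, order by order in the root-mean-square coupling $g$, the mean EPR per node

$$\phi_*(g)=1-\sqrt{1-g^2}.\tag{1}$$

For a nonlinear system, their theory describes the Gaussian fluctuations around a fixed point. It does not give the full EPR once the noise is strong enough to probe the nonlinearity.

The difficulty is that the nonlinear steady state is unknown. Mean-field theory handles certain infinite random networks [5]. For general diffusions there are upper bounds in terms of the variance of the driving force [6], the vorticity and variation of the stationary current [7], or the range of the local current [8]. These take the stationary density or current as input. They leave open how much a nonlinear network can dissipate given only its gain and wiring.

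Here we answer this question for contractive networks, in *four main results*. First, for confined dynamics whose tangent flow contracts areas, we give an exact formula for the EPR (Theorem 1). It sums pairs of directed walks that never occupy the same node at the same time.

Second, for a potential with Hessian at least $\mathbb I$ and an interaction with Lipschitz constant $g<1$, we bound the EPR by $N\phi_*(g)$ plus an explicit series in closed walks (Theorem 2).

Third, we solve the extremal problem in this class (Theorem 3). If the interaction has no self-loop and no negative feedback loop of fewer than $k$ edges, the supremum of the EPR per node is

$$\phi_k(g)=1-a\,\frac{1-r^k}{1+r^k},\qquad a:=\sqrt{1-g^2},\quad r:=\frac{g}{1+a}.\tag{2}$$

The square-root law is the case $k=\infty$. In that case the matched-walk condition, introduced in [4] as a sufficient condition, is *necessary* for approaching the supremum.

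Finally, on trees and rings with decaying nodes we go beyond unit gain and compare the nonlinear network edge by edge with a stable linear one (Theorem 4). A separate identity (Theorem 5) shows that the acyclic random ensembles of [4], with any smooth activation of slope at most one, obey the ceiling (1) on average, with $g$ again the root-mean-square coupling.

***Setup.***—For $x\in\mathbb R^N$ and $\sigma>0$, consider

$$\dot x=b(x)+\xi(t),\qquad \langle\xi(t)\xi(t')^{\mathsf T}\rangle=2\sigma\mathbb I\,\delta(t-t').\tag{3}$$

Throughout, $b$ is smooth with bounded derivatives of every order $\ge1$. It is also *confining*: $x^{\mathsf T}Pb(x)\le C-c|x|^2$ for some positive-definite matrix $P$ and constants $c,C>0$. Then (3) has a unique stationary density $p$, which is smooth and positive and has all moments [9]. We write $x_t$, $t\in\mathbb R$, for the stationary process and $\mathbb E$ for its expectation.

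The local mean velocity is $v=b-\sigma\nabla\ln p$, and the EPR is $\Phi=\mathbb E|v|^2/\sigma$. We use the following fact [10]: if $b\in L^2(p)$, then $\sigma\nabla\ln p$ lies in $L^2(p)$ and is the orthogonal projection of $b$ onto the closure of the gradients. In particular $v$ is orthogonal to $\nabla\ln p$.

Call a smooth function or vector field *tame* if it and all its derivatives grow at most polynomially. For a tame field $\eta$, let $\mathcal J(\eta)$ be the mean of the Stratonovich current $\eta(x)\circ\dot x$. Then

$$\mathcal J(\eta)=\mathbb E[v\cdot\eta]=\mathbb E[b\cdot\eta+\sigma\nabla\!\cdot\eta],\qquad \Phi=\mathcal J(b)/\sigma.\tag{4}$$

By stationarity, $\mathcal J$ vanishes on gradients of tame functions.

Split the Jacobian $J_{ij}=\partial_jb_i$ as $J=\mathcal A-R$. The antisymmetric part $\mathcal A(x)$ is the local nonreciprocity, and the symmetric matrix $R(x)$ is the local stiffness. Along a path, the tangent propagator solves $\partial_tU_{t,s}=J(x_t)U_{t,s}$ with $U_{s,s}=\mathbb I$. We call the dynamics *area-contracting* if there are $C,\lambda>0$ such that

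$$\|U_{t,s}YU_{t,s}^{\mathsf T}\|_F\le Ce^{-\lambda(t-s)}\|Y\|_F\tag{5}$$

for every continuous path, all $t\ge s$, and every antisymmetric $Y$. Here $\langle X,Y\rangle_F=\operatorname{Tr}X^{\mathsf T}Y$, while $\|\cdot\|$ denotes the operator norm.

***Main result 1.***—Under (5), the matrix

$$Q_t:=2\int_{-\infty}^tU_{t,s}\,\mathcal A(x_s)\,U_{t,s}^{\mathsf T}\,ds\tag{6}$$

is the unique bounded antisymmetric solution of

$$\dot Q=JQ+QJ^{\mathsf T}+2\mathcal A\tag{7}$$

along the stationary trajectory. It determines the mean currents.

**Theorem 1 (Nonlinear walk-pair formula).** *Suppose the dynamics is area-contracting. For every tame field $\eta$ with bounded Jacobian $D\eta$,*

$$\mathcal J(\eta)=\sigma\,\mathbb E\langle D\eta(x_0),Q_0\rangle_F .\tag{8}$$

*Moreover,*

$$\Phi=\mathbb E\langle\mathcal A,Q\rangle_F=\mathbb E\operatorname{Tr}(Q^{\mathsf T}RQ).\tag{9}$$

*Let $\rho_1\le\dots\le\rho_N$ be the eigenvalues of $R(x)$. If $\inf_x(\rho_1+\rho_2)>0$, then area contraction holds automatically, and*

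$$\Phi\le\mathbb E\sum_{i<j}\frac{4\tilde{\mathcal A}_{ij}^{\,2}}{\rho_i+\rho_j},\tag{10}$$

*where $\tilde{\mathcal A}$ is $\mathcal A$ written in an orthonormal eigenbasis of $R$.*

All proofs are in the End Matter. To see the walks, put $D_i=-J_{ii}$ and read $J_{ij}$ as the weight of the edge $j\to i$. For $i\ne j$, Eq. (7) becomes

$$\dot Q_{ij}=-(D_i+D_j)Q_{ij}+\sum_{l\ne i}J_{il}Q_{lj}+\sum_{l\ne j}J_{jl}Q_{il}+J_{ij}-J_{ji}.\tag{11}$$

Two walkers are created at the ends of a nonreciprocal edge and move along the network. Since $Q_{ii}=0$, they never collide. Equation (9) collects them at the ends of a nonreciprocal edge. The noise and the nonlinearity enter only through the time dependence of the weights.

For linear dynamics, $-\sigma Q$ is the constant Onsager matrix of [2,4]. Yang and Qian [11] wrote the nonlinear EPR as the pairing of the curl of the drift with a bivector potential of the stationary current. Equation (6) evaluates this pairing from the Jacobians along a trajectory. Transport of differential forms by a stochastic flow is a classical technique [12,13].

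The condition $\rho_1+\rho_2>0$ is a higher-dimensional Bendixson criterion, known to exclude periodic orbits [14]. It allows one unstable direction, and hence multistability. Equation (10) shows that its uniform version keeps the EPR bounded over all noise levels. In the plane the bound reads $\Phi\le\mathbb E[(\operatorname{curl}b)^2/|\nabla\!\cdot b|]$.

***Main result 2.***—We call (3) a *network of gain $g$*, with $0<g<1$, if

$$b=-\nabla V+F,\qquad \nabla^2V\succeq\mathbb I,\qquad \|W(x)\|\le g,\quad W:=DF,\tag{12}$$

for smooth $V$ and $F$. Confinement and area contraction then hold automatically. The potential may contain unequal relaxation rates, anharmonic terms and reciprocal couplings. The interaction $F$ need not be pairwise. The model of [4] has $V=|x|^2/2$ and constant $W$.

As in [4], define the weights of walk pairs and closed walks, now as functions of the state:

$$K_{m,\ell}(x)=\operatorname{Tr}[W^m(W^{\mathsf T})^\ell],\qquad L_s(x)=\operatorname{Tr}W^s.\tag{13}$$

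**Theorem 2 (Closed-walk bound).** *Every network of gain $g$ satisfies, for all $N$ and $\sigma$,*

$$\Phi\le N\phi_*(g)+\mathbb EL_1-2a\sum_{s\ge1}\frac{\mathbb EL_s}{(1+a)^s}-\frac{1-g}{6}\bigl(Ng^2-\mathbb EK_{1,1}\bigr).\tag{14}$$

*Equality holds if $V=|x|^2/2$ and $F(x)=gOx$ with $O$ orthogonal.*

The last bracket is nonnegative, so only closed walks can raise the EPR above $N\phi_*(g)$. The proof replaces each matrix $W(x)/g$ by an orthogonal operator with the same closed-walk weights, using the dilation of Sz.-Nagy and Schäffer [15].

***Main result 3.***—At each state $x$, the nonzero entries of $W(x)$ define a signed directed graph. A *negative loop* is a simple directed cycle whose weights have a negative product. For $2\le k\le\infty$, let $\mathcal N_k(g)$ be the class of networks of gain $g$ such that, at every $x$, all $W_{ii}(x)$ vanish and there is no negative loop with fewer than $k$ edges. Positive loops of length at least two are unrestricted, and the graph may change with $x$. The class $\mathcal N_\infty(g)$ contains all feedforward networks of gain $g$, and all purely excitatory ones without self-loops.

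**Theorem 3 (Extremal law).** *Fix $0<g<1$. The following hold for all $N$ and $\sigma$.*

*(a) Every network of gain $g$ has $\Phi/N\le2\phi_*(g)$. A linear two-node network attains this value.*

*(b) For $2\le k<\infty$, every network in $\mathcal N_k(g)$ has $\Phi/N\le\phi_k(g)$. Equality holds for the ring with $N=k$, $V=|x|^2/2$, $F_1=-gx_k$, and $F_i=gx_{i-1}$ for $i\ge2$. In every case of equality, $F$ is affine, $W/g$ is orthogonal, and $W^k=-g^k\mathbb I$.*

*(c) Every network in $\mathcal N_\infty(g)$ has $\Phi/N<\phi_*(g)$, and long linear chains approach this value. Any sequence in $\mathcal N_\infty(g)$ with $\Phi/N\to\phi_*(g)$ satisfies the matched-walk moment condition*

$$\frac1N\mathbb EK_{m,\ell}\to\delta_{m\ell}\,g^{2m},\qquad\frac1N\mathbb EL_s\to0\qquad(m,\ell,s\ge1).\tag{15}$$

The first values are

$$\phi_2=g^2,\qquad\phi_3=\frac{g^2}{2-g},\qquad\phi_4=\frac{g^2}{2-g^2},$$

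and $\phi_k$ decreases exponentially fast to $\phi_*$. For $g>1$ there is no size-independent ceiling, because the EPR per node of a linear chain diverges with its length; see (17).

Theorem 3 turns dissipation into a test of wiring. If a network of gain $g$ without self-loops has $\Phi/N>\phi_k(g)$, then at some state it contains a negative loop shorter than $k$. This is a thermodynamic counterpart of Thomas's rule that sustained oscillation requires negative feedback [16].

***Main result 4.***—On suitable graphs, the norm condition (12) can be replaced by bounds on individual edges:

$$D_i(x)\ge d_i>0,\qquad|J_{ij}(x)|\le w_{ij}\quad(i\ne j).\tag{16}$$

Set $w_{ii}=0$, and draw an edge $j\to i$ when $w_{ij}>0$. Let $\Phi_{\rm lin}(d,w)$ be the EPR for the linear drift $(w-\operatorname{diag}d)x$. A *multitree* is an acyclic graph with at most one directed path from any node to any other. Chains and arbitrarily oriented trees are examples.

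**Theorem 4 (Comparison with linear networks).** *Assume (16).*

*(a) If the graph is a multitree, then $\Phi\le\Phi_{\rm lin}(d,w)$. When all $d_i=1$, this reads*

$$\Phi\le\Phi_{\rm lin}(1,w)=\frac12\sum_{m\ge1}\alpha_m\|w^m\|_F^2,\qquad\alpha_m=\frac{C_{m-1}}{4^{m-1}},\tag{17}$$

*where $C_m$ is the $m$-th Catalan number. If in addition $D_i\le d_i'$, and each $J_{ij}$ with $i\ne j$ keeps one sign and satisfies $|J_{ij}|\ge w'_{ij}\ge0$, then $\Phi\ge\Phi_{\rm lin}(d',w')$.*

*(b) If the graph is a directed ring with $N\ge3$, let $w^-$ be $w$ with the sign of one edge reversed. If $w^--\operatorname{diag}d$ is stable, then $\Phi\le\Phi_{\rm lin}(d,w^-)$.*

The linear value in (17) is due to [4], where $\alpha_m$ arises algebraically and is identified as a Dyck-path probability. In (11) these Dyck paths record the distance between two walkers following the same directed path. That antisymmetry enforces non-collision is the mechanism of Karlin and McGregor [17].

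Part (b) uses a sign structure of negative rings known from deterministic dynamics [18]. For example, every confined three-node ring with decay rates at least one and edge gains at most $g<2$ has $\Phi\le3g^2/(2-g)$. This covers the whole range up to the oscillatory instability of the linear negative ring.

***Acyclic ensembles.***—In a dense random network, the operator norm exceeds the root-mean-square coupling. For feedforward networks, the following identity recovers the ceiling in terms of the smaller quantity.

**Theorem 5 (Feedforward identity).** *Let $b=-x+F$, where $F_i$ depends only on $x_1,\dots,x_{i-1}$. Take any $g\in[0,1)$, and let $\tau$ be an independent exponential time with rate $\sqrt{1-g^2}$. Then*

$$\Phi=N\phi_*(g)+\frac1{2\sigma}\,\mathbb E\Bigl[\,|F(x_\tau)-F(x_0)|^2-g^2|x_\tau-x_0|^2\Bigr].\tag{18}$$

*In particular, let $F_i=\sum_{j<i}G_{ij}\varphi_j(x_j)$, where the $\varphi_j$ are fixed smooth functions with bounded derivatives and $|\varphi_j'|\le1$. If the weights $G_{ij}$ are independent and centered, with $\sum_i\mathbb E_GG_{ij}^2\le g^2$ for every $j$, then $\mathbb E_G\Phi\le N\phi_*(g)$.*

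This covers the layered Gaussian ensemble of [4] at every width and depth. Its out-tree ensemble is covered by (17). At most one path of each length ends at a given node, so independent edge bounds of mean square $g^2$ give $\|w^m\|_F^2$ a mean of at most $Ng^{2m}$.

***Discussion and outlook.***—Within the class (12), nonlinearity and noise cannot lift the EPR per node above that of the best linear network obeying the same restriction on negative loops. Without negative loops the limit is the square-root law, and approaching it forces the matched-walk statistics of [4].

The ceiling also holds asymptotically when short loops are merely rare. If at every state at most $n_s$ nodes lie on cycles of length at most $s$, then $|L_s|\le n_sg^s$. When $n_s/N\to0$ for each $s$, Eq. (14) and dominated convergence give $\limsup\Phi/N\le\phi_*(g)$, whatever the signs.

Constant nondegenerate anisotropic noise reduces to (3) by whitening, after which the hypotheses must be checked in the new coordinates. We have not treated state-dependent noise. For recurrent networks, our square-root bounds use the Lipschitz gain, and we make no claim about replacing it by the root-mean-square coupling.

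## End Matter

***Appendix A: Proof of Theorem 1.***—Let $X_t(x)$ solve (3) from the point $x$, and let $U_t=DX_t$ be its tangent propagator. The noise is additive, so on bounded time intervals all $x$-derivatives of $X_t$ of order $\ge1$ are bounded by deterministic constants. The moments of $X_t(x)$ grow polynomially in $x$. Hence the noise average

$$\eta_t(x):=\bigl\langle U_t^{\mathsf T}\eta(X_t(x))\bigr\rangle$$

is tame, locally uniformly in $t$. By the Markov property and the chain rule, $\eta\mapsto\eta_t$ is a semigroup. Itô's formula gives its generator:

$$\partial_t\eta_t=\sigma\Delta\eta_t+(b\cdot\nabla)\eta_t+J^{\mathsf T}\eta_t.\tag{A1}$$

Let $\beta_t=D\eta_t-(D\eta_t)^{\mathsf T}$ be the curl. The terms containing second derivatives of $X_t$ are symmetric and cancel, so

$$\beta_t(x)=\bigl\langle U_t^{\mathsf T}\beta_0(X_t(x))\,U_t\bigr\rangle.\tag{A2}$$

The map $Y\mapsto U_t^{\mathsf T}YU_t$ is the adjoint of the map in (5). Since $\beta_0$ is bounded, $\sup_x\|\beta_t\|_F=O(e^{-\lambda t})$.

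Introduce the operators $\mathcal D_i=b_i+\sigma\partial_i$. They satisfy

$$\mathcal J(\eta)=\mathbb E\sum_i\mathcal D_i\eta_i,\qquad[\mathcal D_i,\mathcal D_j]=-2\sigma\mathcal A_{ij}.$$

Expanding the derivatives shows that (A1) is the same as

$$\partial_t(\eta_t)_i=\partial_i\sum_j\mathcal D_j(\eta_t)_j+\sum_j\mathcal D_j(\beta_t)_{ij}.$$

The first term is a gradient and carries no current. In the current of the second term, antisymmetry of $\beta_t$ leaves only the commutator:

$$\frac d{dt}\mathcal J(\eta_t)=\mathbb E\sum_{i,j}\mathcal D_i\mathcal D_j(\beta_t)_{ij}=-\sigma\,\mathbb E\langle\mathcal A,\beta_t\rangle_F.\tag{A3}$$

Differentiation under the expectation is allowed because $v\in L^2(p)$ and $p$ has all moments.

Next, the Poincaré lemma gives

$$\eta_t(x)=\nabla\!\int_0^1\eta_t(ux)\cdot x\,du+\int_0^1u\,\beta_t(ux)\,x\,du .$$

Therefore $|\mathcal J(\eta_t)|\le\mathbb E[|v||x|]\sup_x\|\beta_t\|_F\to0$. Integrate (A3) over $t\ge0$, insert (A2), and shift time by stationarity:

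$$\mathcal J(\eta)=\sigma\int_0^\infty\mathbb E\bigl\langle U_{0,-t}\,\mathcal A(x_{-t})\,U_{0,-t}^{\mathsf T},\ \beta_0(x_0)\bigr\rangle_F\,dt=\frac\sigma2\,\mathbb E\langle Q_0,\beta_0(x_0)\rangle_F .$$

As $Q_0$ is antisymmetric, this is (8). Taking $\eta=b$ gives the first equality in (9).

From (7) and $Q^{\mathsf T}=-Q$,

$$\frac14\frac d{dt}\|Q\|_F^2=\langle\mathcal A,Q\rangle_F-\operatorname{Tr}(Q^{\mathsf T}RQ).\tag{A4}$$

The process $Q_t$ is stationary, and both it and its derivative are bounded. The left side thus has mean zero, which gives the second equality in (9). Combining the two equalities,

$$\Phi=\mathbb E\bigl[\,2\langle\mathcal A,Q\rangle_F-\operatorname{Tr}(Q^{\mathsf T}RQ)\bigr].\tag{A5}$$

In an eigenbasis of $R$, we have $\operatorname{Tr}(Q^{\mathsf T}RQ)=\sum_{i<j}(\rho_i+\rho_j)\tilde Q_{ij}^2$. If $\rho_1+\rho_2\ge\lambda>0$, the computation (A4) without its source term proves (5) with $C=1$. The bracket in (A5) equals

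$$\sum_{i<j}\bigl[4\tilde{\mathcal A}_{ij}\tilde Q_{ij}-(\rho_i+\rho_j)\tilde Q_{ij}^2\bigr].$$

Maximizing each term over $\tilde Q_{ij}$ yields (10). ∎

***Appendix B: Proof of Theorem 2.***—Put $H=(W+W^{\mathsf T})/2$. Under (12), $\mathcal A=(W-W^{\mathsf T})/2$ and $R\succeq\mathbb I-H\succeq(1-g)\mathbb I$. This gives confinement with $P=\mathbb I$, and area contraction. Let $e_j$ be the coordinate vectors and $q_j=Qe_j$. By (A5),

$$\Phi\le\mathbb E\sum_j\bigl[\,2q_j\cdot\mathcal Ae_j-q_j\cdot(\mathbb I-H)q_j\bigr].\tag{B1}$$

We bound this sum at each fixed $x$, for arbitrary vectors $q_j$.

*Dilation.* Let $T=W(x)/g$, $Z=(\mathbb I-T^{\mathsf T}T)^{1/2}$ and $Z_*=(\mathbb I-TT^{\mathsf T})^{1/2}$. On square-summable sequences $(y_n)_{n\in\mathbb Z}$ of vectors in $\mathbb R^N$, define

$$(\mathsf Oy)_0=Ty_0+Z_*y_{-1},\qquad(\mathsf Oy)_1=Zy_0-T^{\mathsf T}y_{-1},$$

and $(\mathsf Oy)_n=y_{n-1}$ for all other $n$. This operator is orthogonal [15], as follows from $TZ=Z_*T$.

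Identify $\mathbb R^N$ with component $0$. For $e\in\mathbb R^N$ and $s\ge1$, the definition gives

$$(\mathsf O^se)_0=T^se,\qquad(\mathsf O^se)_1=ZT^{s-1}e,\qquad(\mathsf O^{-s}e)_1=0.\tag{B2}$$

Hence $\hat H=g(\mathsf O+\mathsf O^{-1})/2$ and $\hat{\mathcal A}=g(\mathsf O-\mathsf O^{-1})/2$ have the same matrix elements on $\mathbb R^N$ as $H$ and $\mathcal A$. Put $u_j=(1-\hat H)^{-1}\hat{\mathcal A}e_j$. Completing the square, the $j$-th term of (B1) equals

$$u_j\cdot(1-\hat H)u_j-(q_j-u_j)\cdot(1-\hat H)(q_j-u_j).\tag{B3}$$

*The first term.* Let $\mu_x$ be the average over $j$ of the spectral measures of $\mathsf O$ in the vectors $e_j$. It is a probability measure on the unit circle, and by (B2)

$$\int e^{is\theta}\,d\mu_x=\frac{L_s(x)}{Ng^s}\qquad(s\ge1).\tag{B4}$$

By the spectral theorem, the first terms of (B3) sum to $N\int f\,d\mu_x$, where

$$f(\theta)=\frac{g^2\sin^2\theta}{1-g\cos\theta}=1+g\cos\theta-a\,\Pi(\theta),\qquad\Pi(\theta):=\frac a{1-g\cos\theta}.\tag{B5}$$

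Since $g=2r/(1+r^2)$ and $a=(1-r^2)/(1+r^2)$, the function $\Pi$ is the Poisson kernel:

$$\Pi(\theta)=\frac{1-r^2}{|1-re^{i\theta}|^2}=1+2\sum_{s\ge1}r^s\cos s\theta.\tag{B6}$$

*The second term.* The expansion $g\sin\theta/(1-g\cos\theta)=2\sum_{s\ge1}r^s\sin s\theta$ gives

$$u_j=\sum_{s\ge1}r^s(\mathsf O^s-\mathsf O^{-s})e_j .$$

By (B2), component $1$ of $u_j$ is $rZ(\mathbb I-rT)^{-1}e_j$, whereas component $1$ of $q_j$ is zero. Since $1-\hat H\succeq1-g$, the subtracted terms in (B3) sum to at least

$$(1-g)\,r^2\|Z(\mathbb I-rT)^{-1}\|_F^2\ \ge\ \frac{(1-g)\,r^2}{(1+r)^2}\|Z\|_F^2=\frac{1-g}{(1+a+g)^2}\,(Ng^2-K_{1,1}).$$

Using $(1+a+g)^2\le(1+\sqrt2)^2<6$, we obtain

$$\Phi\le N\,\mathbb E\!\int f\,d\mu_x-\frac{1-g}6\bigl(Ng^2-\mathbb EK_{1,1}\bigr).\tag{B7}$$

Inserting (B4)–(B6) gives (14).

*Equality.* If $V=|x|^2/2$ and $W=gO$, then $H$ and $\mathcal A$ commute, and the constant matrix $Q=(\mathbb I-H)^{-1}\mathcal A$ solves (7). By (9),

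$$\Phi=\sum_{n=1}^Nf(\theta_n),\tag{B8}$$

where $e^{i\theta_n}$ are the eigenvalues of $O$. Since $K_{1,1}=Ng^2$, this is the right side of (14). ∎

***Appendix C: Proof of Theorem 3.***—*(a)* With $y=1-g\cos\theta>0$, Eq. (B5) reads $f=2-y-a^2/y$, which is at most $2-2a$. Equation (B7) gives the bound. Since $1-a\le g$, there is an angle with $g\cos\theta=1-a$. By (B8), the planar rotation through this angle attains the bound.

*(b)* The weight of a closed walk is a product of weights of simple cycles, each no longer than the walk. In $\mathcal N_k(g)$ we therefore have $L_1=0$ and $L_s\ge0$ for $s<k$. By (B4),

$$\int\cos\theta\,d\mu_x=0,\qquad\int\cos s\theta\,d\mu_x\ge0\quad(0<s<k).\tag{C1}$$

We bound $\Pi$ from below by a trigonometric polynomial, as in classical moment problems. Since $|1-r^ke^{ik\theta}|\le1+r^k$,

$$\Pi(\theta)\ \ge\ \Pi(\theta)\,\frac{|1-r^ke^{ik\theta}|^2}{(1+r^k)^2}=\frac{1-r^2}{(1+r^k)^2}\,\Bigl|\sum_{n=0}^{k-1}r^ne^{in\theta}\Bigr|^2,\tag{C2}$$

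with equality exactly when $e^{ik\theta}=-1$. The right side is a cosine polynomial of degree $k-1$ with positive coefficients. By (C1), its integral is at least its constant term:

$$\int\Pi\,d\mu_x\ \ge\ \frac{1-r^2}{(1+r^k)^2}\sum_{n=0}^{k-1}r^{2n}=\frac{1-r^k}{1+r^k}.$$

Thus $\int f\,d\mu_x\le\phi_k(g)$ for every $x$, and (B7) gives the bound.

For the negative ring, the eigenvalues of $W/g$ are the $k$-th roots of $-1$. Every inequality in (C1) and (C2) is then an equality, and (B8) gives $\Phi=k\phi_k(g)$.

Conversely, suppose $\Phi=N\phi_k(g)$. Since $p>0$, and since $K_{1,1}$ and $\int f\,d\mu_x$ are continuous in $x$, Eq. (B7) forces $K_{1,1}=Ng^2$ and $\int f\,d\mu_x=\phi_k(g)$ everywhere. The first condition makes $W/g$ orthogonal. The second confines $\mu_x$ to $e^{ik\theta}=-1$, so $L_k=-Ng^k$ and hence $W^k=-g^k\mathbb I$.

To see that $F$ is affine, differentiate $\partial_iF\cdot\partial_jF=g^2\delta_{ij}$. The array $\partial_l\partial_iF\cdot\partial_jF$ is antisymmetric in $(i,j)$ and symmetric in $(l,i)$, so it vanishes. The vectors $\partial_jF$ form a basis, so $\partial_l\partial_iF=0$.

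*(c)* Now $L_1=0$ and all $L_s\ge0$, so each correction to $N\phi_*(g)$ in (14) is nonpositive. If all of them vanished, $W(x)/g$ would be both nilpotent and orthogonal, which is impossible. The inequality is therefore strict. For the uniform linear chain, (17) gives

$$\frac\Phi N=\frac12\sum_{m<N}\alpha_m\Bigl(1-\frac mN\Bigr)g^{2m}\longrightarrow\phi_*(g),$$

by the generating function of the Catalan numbers.

Suppose $\Phi/N\to\phi_*(g)$, and put $E=g^2\mathbb I-W^{\mathsf T}W\succeq0$. By (14), $\mathbb EL_s/N\to0$ for each $s$, and $\mathbb E\operatorname{Tr}E/N\to0$. For $m,\ell\ge1$,

$$|g^2K_{m-1,\ell-1}-K_{m,\ell}|=\bigl|\operatorname{Tr}[(W^{\mathsf T})^{\ell-1}E\,W^{m-1}]\bigr|\le\operatorname{Tr}E .$$

Iterating down to $K_{0,0}=N$ or $K_{s,0}=K_{0,s}=L_s$ proves (15). ∎

***Appendix D: Proof of Theorem 4.***—*(a)* Number the nodes so that every edge $j\to i$ has $j<i$. Rescaling $x_i$ by $\varepsilon^i$ multiplies $J_{ij}$ by $\varepsilon^{i-j}$. For small $\varepsilon$, the symmetric part of the rescaled Jacobian is uniformly negative. Every acyclic network obeying (16) is therefore confining and area-contracting. By (9),

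$$\Phi=\mathbb E\sum_{j\to i}J_{ij}Q_{ij}.\tag{D1}$$

Count each node among its own ancestors. The entry $(U_{t,s})_{ln}$ vanishes unless $n$ is an ancestor of $l$, and $\mathcal A$ is supported on pairs joined by an edge. By (6), $Q_{lj}$ vanishes unless $l$ and $j$ have a common ancestor.

Fix an ancestor $j\ne i$ of $i$, and let $i^-$ precede $i$ on the path from $j$ to $i$. Suppose $l\to i$ and that $l$ and $j$ have a common ancestor $n$. The paths from $n$ to $i$ through $l$ and through $j$ must coincide, so $l=i^-$. Equation (11) thus reduces to

$$\dot Q_{ij}=-(D_i+D_j)Q_{ij}+J_{ii^-}\bigl(Q_{i^-j}+\delta_{i^-j}\bigr)+\sum_{l\to j}J_{jl}Q_{il}.\tag{D2}$$

Let $q$ be the constant solution for the linear network $(d,w)$:

$$(d_i+d_j)\,q_{ij}=w_{ii^-}\bigl(q_{i^-j}+\delta_{i^-j}\bigr)+\sum_{l\to j}w_{jl}\,q_{il},\qquad q_{jj}=0.\tag{D3}$$

In every pair on the right, the second index is an ancestor of the first, and the index sum is smaller than $i+j$.

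A bounded solution of $\dot y=-c(t)y+h(t)$ on $\mathbb R$, with $c\ge c_0>0$ and $|h|\le h_0$, satisfies $|y|\le h_0/c_0$. Induction on $i+j$ therefore gives $|Q_{ij}|\le q_{ij}$. By (D1),

$$\Phi\le\sum_{j\to i}w_{ij}q_{ij}=\Phi_{\rm lin}(d,w).$$

For the lower bound, multiply each $Q_{ij}$ by the product of the edge signs along the path from $j$ to $i$. This replaces every edge weight in (D1) and (D2) by its absolute value. In the scalar equation, the further bounds $c\le c_1$ and $h\ge h_1\ge0$ imply $y\ge h_1/c_1$. The same induction now bounds these entries below by the solution of (D3) for $(d',w')$.

To evaluate the linear rate when $d_i=1$, iterate (D3) in the term $w_{ij}q_{ij}$. Each step moves one of the two indices one edge upstream and contributes half the weight of that edge. The iteration ends when the indices meet.

If they meet after tracing a path of $m$ edges, the first index has made $m$ steps and the second $m-1$. Including the prefactor $w_{ij}$, each edge weight appears twice. The distance between the indices starts at one and stays positive until the last step, which allows $C_{m-1}$ orders of the steps. The path therefore contributes its squared weight times $C_{m-1}2^{-(2m-1)}=\alpha_m/2$. On a multitree, the squared weights of all $m$-edge paths sum to $\|w^m\|_F^2$. This proves (17).

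*(b)* Label the ring $1\to2\to\dots\to N\to1$, with $N\to1$ the edge whose sign is reversed in $w^-$. Collect the entries $Q_{ij}$ with $i>j$ in a vector $y$. Equation (11) takes the form $\dot y=M(t)y+h(t)$, with $h_{ij}=J_{ij}-J_{ji}$.

The weights $J_{i,i-1}$ enter $M$ and $h$ with a plus sign. The weight $J_{1N}$ enters only with a minus sign, through $J_{1N}Q_{iN}=-J_{1N}Q_{Ni}$ and $h_{N1}=-J_{1N}$. Let $\bar M$ and $\bar h$ be the values for the linear network $(d,w^-)$. By (16), the diagonal of $M$ is at most that of $\bar M$. The off-diagonal entries of $M$ and the entries of $h$ are bounded in modulus by those of $\bar M$ and $\bar h$.

Expanding in the off-diagonal entries shows that the propagator of $M$ from $s$ to $t$ is bounded entrywise, in modulus, by $e^{(t-s)\bar M}$. The eigenvalues of $\bar M$ are sums of two eigenvalues of $w^--\operatorname{diag}d$, so $\bar M$ is stable. Hence (5) holds, and entrywise

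$$|y|\le\bar y:=\int_0^\infty e^{t\bar M}\bar h\,dt .$$

By (9), $\Phi=\mathbb E[h\cdot y]\le\bar h\cdot\bar y=\Phi_{\rm lin}(d,w^-)$. ∎

***Appendix E: Proof of Theorem 5.***—Confinement was shown at the start of Appendix D. Write $x=y+z$, where

$$y_t=\int_0^\infty e^{-u}F(x_{t-u})\,du$$

and $z$ is the stationary solution of $\dot z=-z+\xi$. The process $y_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, so it is independent of the centered process $z_i$. We have $b=\dot y-z$, $\mathbb Ez_i^2=\sigma$ and $\nabla\!\cdot b=-N$. Equation (4) then gives

$$\Phi=\frac{\mathbb E|b|^2}{\sigma}-N=\frac{\mathbb E|\dot y|^2}{\sigma}.$$

Let $\nu$ be the sum of the spectral measures of the $y_i$. The corresponding measure for $F=y+\dot y$ is $(1+\omega^2)\nu$. Write $\delta$ for the increment between times $0$ and $\tau$. Averaging $1-\cos\omega\tau$ over $\tau$ gives $\omega^2/(a^2+\omega^2)$, a weight of the kind used by Zames and Falb [19] in stability theory. Since $1+\omega^2-g^2=a^2+\omega^2$,

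$$\frac12\mathbb E\bigl[|\delta F|^2-g^2|\delta y|^2\bigr]=\int\omega^2\,d\nu=\sigma\Phi .$$

Independence gives $\mathbb E|\delta x|^2=\mathbb E|\delta y|^2+\mathbb E|\delta z|^2$, and

$$\frac{g^2}2\,\mathbb E|\delta z|^2=N\sigma g^2\,\mathbb E(1-e^{-\tau})=\frac{N\sigma g^2}{1+a}=N\sigma\phi_*(g).$$

Combining these relations proves (18).

For random weights, row $i$ of $G$ is independent of the processes $x_1,\dots,x_{i-1}$. By induction on $i$, all second moments remain finite after averaging over $G$. The weights are independent and centered, so the cross terms vanish:

$$\mathbb E_G\mathbb E|\delta F|^2=\sum_{j<i}\mathbb E_G[G_{ij}^2]\ \mathbb E_G\mathbb E|\delta\varphi_j(x_j)|^2\le g^2\,\mathbb E_G\mathbb E|\delta x|^2 .$$

Averaging (18) over $G$ completes the proof. ∎
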